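\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}

\def\RR{\mathbb{R}}
\def\ZZ{\mathbb{Z}}
\def\QQ{\mathbb{Q}}
\def\FF{\mathbb{F}}
\def\KK{\mathbb{K}}
\def\EE{\mathbb{E}}
\numberwithin{equation}{section}
\newcommand{\Det}{\mathop{\rm Det}}
\newcommand{\xc}{\mathop{\rm xc}}
\newcommand{\dist}{\mathop{\rm dist}}
\newcommand{\Newton}{\mathop{\rm Newton}}
\newcommand{\ncNewton}{\mathop{\rm nc\mbox{-}Newton}}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}

\title{The size of LP-formulations for the degree of determinants of partitioned matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear programs for the degree of the Dieudonn\'e determinant of
\[
A[c] = (A_{ij} x_{ij} t^{c_{ij}})_{i,j \in [n]},
\]
where the blocks $A_{ij}$ are $k \times k$ matrices over a field. Hirai and Ikeda computed this degree in polynomial time, expressed it as linear optimization over the nc-Newton polytope, and asked for an LP-formulation of that polytope. We show that no compact formulation exists, already for $3 \times 3$ blocks over large finite fields. For every fixed $\gamma > 0$ and every large prime power $q$, we construct such a matrix over $GF(q)$, with $n$ polynomial in $\log q$, whose Newton and nc-Newton polytopes have extension complexity at least $q^{1/2-\gamma}$. Both the field and the block size are essential. For fixed $k$, we give formulations of size polynomial in $n$ and $q$ over $GF(q)$, and polynomial in the input size over $\QQ$. For $k=2$, we give a complete inequality description over any field, and a formulation over $GF(q)$ of size $q^{o(1)}$ when $n$ is polynomial in $\log q$.
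\end{abstract}
Keywords: Edmonds' problem, Dieudonn\'e determinant, Newton polytope, partitioned matrix, extension complexity, nonnegative rank.

\section{Introduction}
A {\em $k \times k$-partitioned matrix} over a field $\KK$ is a symbolic matrix
\begin{equation}\label{eqn:A}
A = \left(
\begin{array}{ccc}
A_{11}x_{11} & \cdots & A_{1n}x_{1n}\\
\vdots & \ddots & \vdots \\
A_{n1}x_{n1} & \cdots & A_{nn}x_{nn}
\end{array}\right),
\end{equation}
where $A_{ij} \in \KK^{k \times k}$ and the $x_{ij}$ are distinct variables. Computing its rank is a case of Edmonds' problem~\cite{Edmonds}. For an integer vector $c$, let $A[c]$ be obtained by substituting $x_{ij}t^{c_{ij}}$ for $x_{ij}$. The degree of $\det A[c]$ in $t$ is the maximum of $c^{\top}u$ over the Newton polytope $\Newton A$ of $\det A$. For $k=1$, this is the perfect matching polytope of a bipartite graph, which is described by at most $n^2$ inequalities.

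Hirai and Ikeda~\cite{HI} considered the variables as noncommutative, and gave a polynomial time algorithm for the degree $\deg \Det A[c]$ of the Dieudonn\'e determinant. Their algorithm applies to all linear symbolic matrices. They showed that it performs linear optimization over an integral polytope $\ncNewton A \supseteq \Newton A$, the {\em nc-Newton polytope}. For $k=2$, the two polytopes coincide with the polytope of perfect {\em $A$-consistent $2$-matchings}. The algorithm uses no inequality description, and their paper ends by asking for an LP-formulation, first for $k=2$ and then for nc-Newton polytopes in general.

It is natural to hope that, at least for bounded block size, the polynomial time algorithm can be strengthened to a polynomial size linear program. The relevant measure is the {\em extension complexity} $\xc(P)$, the least number of inequalities in a linear system, with auxiliary variables and equations allowed, that projects onto $P$. Our main result shows that this hope fails from $k=3$ on. Logarithms are to base $2$.

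\begin{Thm}\label{thm:main}
For every $\gamma \in (0,1/2)$ there is a constant $C$ with the following property. Let $k \geq 3$, and let $q$ be a prime power with $\ell := (k-2)\log q \geq C$. Then there is an explicit $k \times k$-partitioned matrix $A$ over $GF(q)$ with $n \leq \ell^C$ such that
\[
\xc(P) \geq q^{(1/2-\gamma)(k-2)}
\]
for every polytope $P$ with $\Newton A \subseteq P \subseteq \ncNewton A$.
\end{Thm}

For $k=3$, the matrix is specified by $(\log q)^{O(1)}$ bits. Hence the bound is exponential in a fixed positive power of the input size. The next result gives an LP-formulation for every $k$. It shows that, for fixed $k \geq 3$, the dependence on $q$ in Theorem~\ref{thm:main} is optimal up to the constant in the exponent, and that no such example exists over a fixed finite field or over $\QQ$.

\begin{Thm}\label{thm:upper}
Let $A$ be a $k \times k$-partitioned matrix over $\KK$.
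\begin{itemize}
\item[{\rm (1)}] If $\KK = GF(q)$, then $\xc(\ncNewton A) \leq q^{O(k^2)} n^2$. For $k=2$, the bound is $O(qn^2)$.
\item[{\rm (2)}] If $\KK = \QQ$ and the blocks have integer entries of absolute value at most $D$, where $D \geq 2$, then $\xc(\ncNewton A) \leq (2kn \log D)^{O(k^2)}$.
\end{itemize}
\end{Thm}

For example, take the matrix of Theorem~\ref{thm:main} for $k=3$ and a prime $q$, and read its entries as integers. The extension complexity of its nc-Newton polytope then drops from $q^{\Omega(1)}$ to $(\log q)^{O(1)}$.

Finally we treat $k=2$. We describe the polytope of perfect $A$-consistent $2$-matchings, over an arbitrary field, by explicit inequalities with coefficients $0,1,2$ (Theorem~\ref{thm:description}). From this description we deduce that Theorem~\ref{thm:main} has no analogue for $2 \times 2$ blocks.

\begin{Thm}\label{thm:2x2}
Let $A$ be a $2 \times 2$-partitioned matrix over $GF(q)$, and let $p$ be the characteristic. Then
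\[
\xc(\ncNewton A) \leq p^{o(1)}\, 2^{O(\log^2 (2n \log q))},
\]
where $o(1)$ depends only on $p$ and tends to $0$ as $p \to \infty$.
\end{Thm}

In fixed characteristic, this bound is quasi-polynomial in the input size. For $n = (\log q)^{O(1)}$, it is $q^{o(1)}$ over all finite fields.

The proof of Theorem~\ref{thm:main} for $k=3$ runs as follows. The monomials of $\det A$ are triples of paths in a digraph with arc labels in $\KK^2$, such that the three label sums are not collinear. If a subgraph forces all three sums onto one line, then every such triple must leave the subgraph, which gives a valid inequality. We choose the subgraph and the slope of the line at random, and let the paths leave the subgraph at a set $Z$ of places. The expected slack is proportional to $h|Z|-1$ for some $h>0$. A function of the paths can be correlated with only a few of the $q$ slopes. Using this, we show that a small formulation would approximate the expected slack by a sum of nonnegative functions, each depending on few places. This is incompatible with the constant term $-1$.

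\paragraph{Related work.}
The rank of $2 \times 2$-partitioned matrices was studied by Iwata and Murota~\cite{IM} and by Hirai and Iwamasa~\cite{HIw}. After~\cite{HI}, Iwamasa~\cite{Iwamasa} obtained a combinatorial algorithm and a min-max theorem for the weighted $2 \times 2$ case, and Hirai, Iwamasa, Oki, and Soma~\cite{HIOS} extended the duality to all linear symbolic matrices. Our Lemma~\ref{lem:potential} is a block form of this duality, and Theorem~\ref{thm:description} follows from it by taking level sets. Hirai~\cite{Hirai26} and Iwamasa~\cite{Iwamasa26} recently studied the hierarchy of polytopes between the commutative and noncommutative ones. Theorem~\ref{thm:main} covers every polytope lying between $\Newton A$ and $\ncNewton A$.

Exponential extension complexity for a polynomially solvable problem was established by Rothvo\ss~\cite{R17} for nonbipartite matching. For matroids, it was shown by counting in~\cite{R13}, and Pelleriti and Pokutta~\cite{PP} recently gave explicit examples with nearly exponential bounds, also for semidefinite formulations. These results do not concern partitioned matrices. We know of no earlier superpolynomial lower bound for bounded block size, and of no earlier compact formulation for general $2 \times 2$ blocks over $\QQ$.

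Our methods draw on the following ideas. Slacks that count witnesses minus one were related to Karchmer--Wigderson games by Hrube\v{s}~\cite{Hrubes12} and by G\"o\"os, Jain, and Watson~\cite{GJW}. The approximation of rank-one matrices by nonnegative juntas is due to G\"o\"os et al.~\cite{GLMWZ} and Kothari, Meka, and Raghavendra~\cite{KMR}. Their theorems concern independent gadgets. Our coordinates share a hidden slope and satisfy a global equation, so we prove the version that we need. Our notion of spreadness follows the global functions of~\cite{KLM} and the global rectangles of~\cite{FMW}. The uncrossing in Section~\ref{sec:LP} is adapted from the analysis of the basic LP relaxation of valued CSPs by Thapper and \v{Z}ivn\'y~\cite{TZ}.

\paragraph{Organization.}
Section~\ref{sec:pre} collects facts on nc-Newton polytopes and extension complexity. Section~\ref{sec:lower} proves Theorem~\ref{thm:main}. Section~\ref{sec:LP} presents the LP-formulation and proves Theorem~\ref{thm:upper}. Section~\ref{sec:2x2} deals with $2 \times 2$ blocks.

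\section{Preliminaries}\label{sec:pre}
We write $[n] := \{1,\ldots,n\}$, and $e_i$ for the $i$-th unit vector. For a statement $\phi$, the symbol $[\phi]$ is $1$ if $\phi$ holds and $0$ otherwise.

\subsection{Nc-Newton polytopes and potentials}
For $A$ of form (\ref{eqn:A}), let $(V,E)$ be the bipartite graph with a node for each row block and each column block, and an edge $e=ij$ for each nonzero block $A_e := A_{ij}$. Our polytopes lie in $\RR^E$. For subspaces $X,Y$ of $\KK^k$, we write $A_e(X,Y)=0$ if $x^{\top}A_e y = 0$ for all $x \in X$ and $y \in Y$.

Replace each block $A_e x_e$ by $A_e \otimes X_e$, where $X_e$ is a $d \times d$ matrix of new variables. Each monomial of the determinant gives a vector $u \in \RR^E$, where $d u_e$ is its degree in the entries of $X_e$. The polytope $\ncNewton A$ is the convex hull of these vectors over all $d \geq 1$. It contains $\Newton A$, and its points satisfy
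\begin{equation}\label{eqn:degree}
u \geq 0, \qquad \sum_{e \ni v} u_e = k \quad (v \in V).
\end{equation}

\begin{Thm}[{\cite[Sections 4 and 5]{HI}}]\label{thm:HI}
\begin{itemize}
\item[{\rm (1)}] $\ncNewton A$ is an integral polytope, and $\deg \Det A[c] = \max \{ c^{\top}u \mid u \in \ncNewton A\}$ for $c \in \ZZ^E$, where $\max \emptyset = -\infty$.
\item[{\rm (2)}] Suppose that $A$ is as in Theorem~\ref{thm:upper}~(2), and let $A_{(p)}$ be its reduction modulo $p$. Then $\deg \Det A[c] = \max_p \deg \Det A_{(p)}[c]$ for all $c$, where $p$ ranges over the first $O((kn)^2 \log (knD))$ primes.
\item[{\rm (3)}] For $k=2$, both $\Newton A$ and $\ncNewton A$ equal the convex hull of the perfect $A$-consistent $2$-matchings.
\end{itemize}
\end{Thm}
In (3), a perfect $A$-consistent $2$-matching is an integer solution of (\ref{eqn:degree}) such that $A$ is nonsingular after the blocks outside its support are replaced by zero.

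A {\em filtration} of $\KK^k$ is a nonincreasing sequence $(X^\tau)_{\tau \in \ZZ}$ of subspaces, equal to $\KK^k$ for small $\tau$ and to $\{0\}$ for large $\tau$. The {\em level} of a nonzero vector $x$ is $\max\{\tau \mid x \in X^\tau\}$. The {\em weight} of the filtration is $\sum_\tau (\dim X^\tau - k[\tau \leq 0])$. It equals the sum of the levels in an {\em adapted} basis, that is, a basis containing a basis of every $X^\tau$.

For $c \in \ZZ^E$, a {\em $c$-potential} assigns a filtration $(X_v^\tau)$ to each node $v$ so that
\begin{equation}\label{eqn:potential}
A_e(X_i^\sigma, X_j^\tau) = 0 \quad (e = ij \in E,\ \sigma + \tau + c_e > 0).
\end{equation}
Equivalently, the levels of $x$ at $i$ and $y$ at $j$ sum to at most $-c_e$ whenever $x^\top A_e y \neq 0$. The {\em value} of a potential is minus the sum of its weights.

\begin{Lem}[See \cite{HIOS,Iwamasa}]\label{lem:potential}
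$\deg \Det A[c]$ is the infimum of the values of the $c$-potentials.
\end{Lem}
The appendix contains a proof of this form of the duality.

\subsection{Extension complexity}
The {\em nonnegative rank} of a matrix is the least number of nonnegative rank-one matrices summing to it. Given some points of a polytope $P$ and some inequalities valid for $P$, the {\em slack matrix} records the slack of each inequality (column) at each point (row).

\begin{Thm}[\cite{Yannakakis}]\label{thm:Y}
Every slack matrix of $P$ has nonnegative rank at most $\xc(P)+1$. If the points include all vertices, and the inequalities together with linear equations describe $P$, then its nonnegative rank is at least $\xc(P)$.
\end{Thm}

\section{Lower bound}\label{sec:lower}
In this section we prove Theorem~\ref{thm:main}. Let $\KK = GF(q)$ and $H := q^{k-2} = 2^\ell$, and define
\[
L := \lceil \ell^6 \rceil, \quad
d := \left\lfloor \frac{\gamma \ell}{2 \log (3L)} \right\rfloor, \quad
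\kappa := 3L^2 (3L)^{2/\gamma}, \quad
N := \lceil \kappa^2 L^4 \rceil.
\]
We assume throughout that $\ell$ is sufficiently large in terms of $\gamma$. In particular,
\begin{equation}\label{eqn:param}
k \leq 3\ell, \qquad 2 \leq d \leq \ell, \qquad H^{\gamma/4} \leq (3L)^d \leq H^{\gamma/2}.
\end{equation}

\subsection{Construction}
Let $\Gamma := \KK^{k-1}$. Take a basis of $\Gamma$ over the prime field $GF(p)$, and multiply its members by $2^j$ for $0 \leq j < \lceil \log p \rceil$. This gives a list $\omega_1,\ldots,\omega_b$ with $b \leq 2(k-1)\log q \leq 4\ell$, such that each $g \in \Gamma$ is a subset sum. We fix one such subset for each $g$, and call its incidence vector in $\{0,1\}^b$ the {\em code} of $g$.

We build an acyclic digraph with arc labels in $\Gamma$. A {\em route} is a series of $b$ diamonds. The $j$-th diamond consists of two internally disjoint paths of length two with common ends. Their first arcs have labels $0$ and $\omega_j$, respectively, and their second arcs have label $0$. Thus the code of $g$ selects a path through the route with label sum $g$.

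The digraph has a source, a sink, and $k$ disjoint {\em branches}. Branch $a$ has nodes $v_{a,0},\ldots,v_{a,L}$, and $N$ internally disjoint routes from $v_{a,i-1}$ to $v_{a,i}$ for each {\em stage} $i \in [L]$. Arcs with label $0$ join the source to each $v_{a,0}$, and each $v_{a,L}$ to the sink.

The matrix $A$ has a row block for each node other than the source, and a column block for each node other than the sink. Its nonzero blocks are as follows:
\begin{itemize}
\item The $(v,v)$-block is $I_k$ for each inner node $v$.
\item The $(v_{a,0},\mbox{source})$-block is $e_1 e_a^{\top}$.
\item For every other arc from $w$ to $v$, with label $g$, the $(v,w)$-block is
\[
M(g) := \left(\begin{array}{cc} 1 & 0 \\ g & I_{k-1} \end{array}\right).
\]
\end{itemize}
We have $n = O(kLNb) = \ell^{O(1/\gamma)}$, as required.

\begin{Lem}\label{lem:points}
For $a \in [k]$, let $W_a$ be a source-sink path through branch $a$, with label sum $g(W_a)$. If $g(W_1),\ldots,g(W_k)$ are affinely independent, then $\Newton A$ has a point whose arc coordinates are the incidence vector of $W_1 \cup \cdots \cup W_k$.
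\end{Lem}
\begin{proof}
Set the variables of the $(v,v)$-blocks to $1$. The submatrix on the inner nodes is then $I+B$ with $B$ nilpotent. Take the Schur complement, using $(I+B)^{-1} = \sum_j (-B)^j$ and $M(g)M(g') = M(g+g')$. Up to sign, $\det A$ becomes the determinant of the $k \times k$ matrix whose $a$-th column is
\[
\sum_W \pm \binom{1}{g(W)} \prod_{e \in W} x_e,
\]
where $W$ ranges over the source-sink paths through branch $a$. The branches have disjoint sets of variables. So the monomial of $W_1 \cup \cdots \cup W_k$ has coefficient $\pm \det \left( \binom{1}{g(W_a)} \right)_{a \in [k]}$, which is nonzero.
\end{proof}

For $s \in \KK^{k-2}$, let $\phi_s$ be the linear form on $\Gamma$ with coefficient vector $(1,s)$.

\begin{Lem}\label{lem:valid}
Let $s \in \KK^{k-2}$, let $F$ be a set of arcs, and let $\theta$ be a $\KK$-valued function on the nodes that vanishes at the source. Suppose that $\theta_v = \theta_w + \phi_s(g)$ for each arc $wv \notin F$, where $g$ is its label. Then $\sum_{e \in F} u_e \geq 1$ is valid for $\ncNewton A$.
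\end{Lem}
\begin{proof}
Let $c$ be $-1$ on $F$ and $0$ elsewhere, and let $\lambda_v := (-\theta_v,1,s) \in \KK^k$. At the row node $v$, give level $1$ to the multiples of $\lambda_v$ and level $0$ to the other vectors. At an inner column node $w$, give level $0$ to the hyperplane $\lambda_w^{\perp}$ and level $-1$ to the other vectors. At the source, give level $0$ to all vectors.

Two levels across an edge sum to at most $1$, so (\ref{eqn:potential}) holds on $F$. It clearly holds for the identity blocks. For an arc $wv \notin F$, it follows from $\lambda_v^{\top} M(g) = \lambda_w^{\top}$, or from $\lambda_v^{\top} e_1 = 0$ if $w$ is the source. This $c$-potential has value $-1$, since there is one more row node than inner column nodes. Apply Lemma~\ref{lem:potential} and Theorem~\ref{thm:HI}~(1).
\end{proof}

\subsection{A slack matrix and its averages}
Let $\Omega := \Gamma^k$. For $g,g' \in \Omega$, let $\dist(g,g') \leq kb$ be the Hamming distance between their concatenated codes. Let $\Phi_s: \Omega \to \KK^k$ apply $\phi_s$ to each component.

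The rows of our slack matrix are as follows. Let ${\cal X} := [N] \times \Omega$. A sequence $\xi = (\xi_1,\ldots,\xi_L) \in {\cal X}^L$ with $\xi_i = (\pi_i,g_i)$ determines $k$ paths. In stage $i$, the $a$-th path takes route $\pi_i$ and follows the code of the $a$-th component of $g_i$. Call $\xi$ {\em admissible} if the $k$ components of $\sum_i g_i$ are affinely independent. By Lemma~\ref{lem:points}, an admissible $\xi$ gives a point of $\Newton A$.

The columns are as follows. Let ${\cal Y}_s$ be the set of $N$-tuples of elements of $\Omega$ on which $\Phi_s$ is constant, and denote this constant by $\delta(\cdot)$. A column is a pair $(s,y)$ with
\[
s \in \KK^{k-2}, \qquad y = (y_1,\ldots,y_L) \in {\cal Y}_s^L, \qquad \sum_{i=1}^L \delta(y_i) = 0.
\]
In route $\pi$ of stage $i$ of branch $a$, select the path given by the code of the $a$-th component of $y_{i,\pi}$. Let $F$ consist of the first arc of the unselected side of each diamond.

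To apply Lemma~\ref{lem:valid}, let $\theta$ at $v_{a,i}$ be the $a$-th component of $\sum_{j \leq i} \delta(y_j)$, and let $\theta$ be $0$ at the source and the sink. Since $\Phi_s(y_{i,\pi}) = \delta(y_i)$, this extends consistently along all selected paths. An unselected middle node receives the value of its successor. Thus $\sum_{e \in F} u_e \geq 1$ is valid for $\ncNewton A$. Its slack at $\xi$ is
\begin{equation}\label{eqn:slack}
{\cal S}(\xi; s,y) = \sum_{i=1}^L \dist(g_i, y_{i,\pi_i}) - 1.
\end{equation}
So ${\cal S}$, with admissible rows, is a slack matrix of every $P$ in Theorem~\ref{thm:main}.

For nonempty $Z \subseteq [L]$, define a distribution $\mu_Z$ as follows. Choose a column $(s,y)$ uniformly, and choose $\pi_1,\ldots,\pi_L$ independently and uniformly. Put $g_i := y_{i,\pi_i}$ for $i \notin Z$, and choose $g_i \in \Omega$ independently and uniformly for $i \in Z$. We denote expectation under $\mu_Z$ by $\EE_Z$. The vector $s$ is uniform and, given $s$, any $L-1$ of the $y_i$ are independent and uniform on ${\cal Y}_s$. Hence:
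\begin{itemize}
\item[(P)] Let $I \subsetneq [L]$. Given $s$, the pairs $(\xi_i,y_i)$ for $i \in I$ are independent, with $\xi_i$ uniform on ${\cal X}$ and $y_i$ uniform on ${\cal Y}_s$. The law of the $i$-th pair depends only on $s$ and on whether $i \in Z$.
\end{itemize}
Moreover, $\xi_Z$ is uniform and independent of everything else. So the whole sequence $\xi$ is uniform on ${\cal X}^L$, and is admissible with probability
\[
p_0 := \prod_{j=1}^{k-1} (1-q^{-j}) > 1/4.
\]

Let $h \leq kb$ be the expected distance between two independent uniform elements of $\Omega$. Suppose that $|Z| \geq 2$ and $i \in Z$. Another index in $Z$ makes $\sum_j g_j$ uniform and independent of $(g_i, y_{i,\pi_i})$. Therefore
\begin{equation}\label{eqn:mean}
\EE_Z \bigl( [\xi \mbox{ is admissible}] \, {\cal S}(\xi;s,y) \bigr) = p_0 (h|Z| - 1).
\end{equation}

A {\em conical junta} is a sum of nonnegative functions of $Z \subseteq [L]$, each depending only on $Z \cap I$ for some set $I$ with $|I| < d$. The following is the central step of the proof.

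\begin{Prop}\label{prop:junta}
Let $\alpha(\xi)$ and $\beta(s,y)$ be functions with values in $[0,1]$. There is a conical junta $G$ such that, for all $Z$ with $|Z| \geq d$,
\[
|\EE_Z (\alpha \beta) - G(Z)| \leq \frac{2}{L} G(Z) + \Delta, \qquad \Delta := (L+4) H^{(\gamma-1)/2}.
\]
\end{Prop}
We prove it in Section~\ref{subsec:junta}, after deducing the theorem.

\subsection{Proof of Theorem~\ref{thm:main}}
Let $R$ be the nonnegative rank of ${\cal S}$. The entries of ${\cal S}$ are at most $kbL$, so ${\cal S} = kbL \sum_{r=1}^R \alpha_r \beta_r$ for functions $\alpha_r,\beta_r$ with values in $[0,1]$. Extend each $\alpha_r$ by zero to the sequences that are not admissible. Suppose, for a contradiction, that
\begin{equation}\label{eqn:suppose}
R \, kbL \, \Delta \leq 1/100.
\end{equation}
Put $f(m) := p_0(hm-1)$. Summing Proposition~\ref{prop:junta} over $r$ and using (\ref{eqn:mean}), we obtain a conical junta whose average $G(m)$ over the $m$-element sets satisfies
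\[
|f(m) - G(m)| \leq \frac{2}{L} G(m) + \frac{1}{100} \quad (m = d,2d,3d).
\]
In particular, $G(m) = O(kbd) = O(\ell^3)$ for these $m$.

The conical junta is a nonnegative combination of functions $[J \subseteq Z]\,[J' \cap Z = \emptyset]$, where $J,J'$ are disjoint and $|J \cup J'| < d$. Delete the second factor from every term, and let $G^+(m)$ be the resulting average. Given $J \subseteq Z$, a random set $Z$ of size $m \leq 3d$ meets $J'$ with probability at most $3d^2/L$. Hence $(1 - 3d^2/L)\, G^+(m) \leq G(m) \leq G^+(m)$, and
\begin{equation}\label{eqn:close}
|f(m) - G^+(m)| \leq O(\ell^5/L) + \frac{1}{100} \leq \frac{1}{50} \quad (m = d,2d,3d).
\end{equation}

For disjoint sets $Z_1,Z_2,Z_3$, consider
\[
\sum_{a} [J \subseteq Z_a] - \sum_{a<a'} [J \subseteq Z_a \cup Z_{a'}] + [J \subseteq Z_1 \cup Z_2 \cup Z_3].
\]
This is $1$ if $J$ is empty, or if $J$ lies in the union and meets all three sets. Otherwise it is $0$. Averaging over random disjoint $d$-element sets gives
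\[
3G^+(d) - 3G^+(2d) + G^+(3d) \geq 0.
\]
On the other hand, $3f(d) - 3f(2d) + f(3d) = -p_0 < -1/4$. This contradicts (\ref{eqn:close}), since $7/50 < 1/4$.

Thus (\ref{eqn:suppose}) fails, and $R \geq H^{(1-\gamma)/2}/\ell^{O(1)} \geq H^{1/2-\gamma}+1$. Theorem~\ref{thm:Y} completes the proof. \qed

\subsection{Proof of the junta approximation}\label{subsec:junta}
For $I \subseteq [L]$, let $\alpha_I(\xi_I)$ be the uniform average of $\alpha$ over the coordinates outside $I$. Let $\beta_I(s,y_I)$ be the conditional expectation of $\beta$ given $(s,y_I)$, for a uniform column. We say that $\alpha$ is {\em $I$-spread} if
\[
\alpha_{I \cup S} \leq \kappa^{|S|} \alpha_I
\]
holds pointwise for every $S$ disjoint from $I$ with $I \cup S \neq [L]$. The same definition applies to $\beta$. We first treat spread functions.

\begin{Lem}\label{lem:spread}
Let $\alpha,\beta$ be $I$-spread with values in $[0,1]$, and let $|I| < d \leq |Z|$. Then $w(Z) := \EE_Z(\alpha_I \beta_I)$ depends only on $Z \cap I$, and
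\[
|\EE_Z(\alpha\beta) - w(Z)| \leq \frac{2}{L} w(Z) + L H^{-1/2}.
\]
\end{Lem}
\begin{proof}
The first assertion follows from (P). All $L^2$-spaces below carry the uniform probability measure. Define $T_s: L^2({\cal X}) \to L^2({\cal Y}_s)$ by
\[
(T_s f)(z_1,\ldots,z_N) := \frac{1}{N} \sum_{\pi=1}^N f(\pi,z_\pi).
\]
This is a conditional expectation, so its norm is at most $1$.

Let $J := [L] \setminus (I \cup Z)$. Since $Z \not\subseteq I$, we have $I \cup J \neq [L]$. In $\EE_Z(\alpha\beta)$, first average over $\xi_{Z \setminus I}$, which replaces $\alpha$ by $\alpha_{I \cup J}$. Given $(s,y_{I \cup J})$, the sequence $\xi_{I \cup J}$ is independent of the rest of $y$. So we may also replace $\beta$ by $\beta_{I \cup J}$. By (P),
\begin{equation}\label{eqn:operator}
\EE_Z(\alpha\beta) = \EE_{s,\xi_I,y_I} \langle T_s^{\otimes J} \bar\alpha, \bar\beta \rangle,
\end{equation}
where $\bar\alpha := \alpha_{I \cup J}(\xi_I,\cdot)$ and $\bar\beta := \beta_{I \cup J}(s,y_I,\cdot)$.

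Let $\Pi_s$ be the orthogonal projection of $L^2({\cal X})$ onto the functions of $\Phi_s(g)$ with mean zero. For $s \neq s'$, the forms $\phi_s,\phi_{s'}$ are linearly independent, so $\Phi_s(g)$ and $\Phi_{s'}(g)$ are independent random variables. Hence the $H$ projections $\Pi_s$ have pairwise orthogonal ranges. Write $\Pi_{s,j}$ for $\Pi_s$ acting on coordinate $j$. Then $\sum_s \|\Pi_{s,j}\bar\alpha\|^2 \leq 1$. The function $\bar\alpha$ is determined by $\xi_I$, which is independent of $s$ by (P). It follows that
\[
\EE \, \| \bar\alpha - (1-\Pi_s)^{\otimes J} \bar\alpha \| \leq \sum_{j \in J} \EE \, \|\Pi_{s,j}\bar\alpha\| \leq L H^{-1/2}.
\]
So replacing $T_s$ by $T_s(1-\Pi_s)$ changes (\ref{eqn:operator}) by at most $LH^{-1/2}$.

Let $M_0$ map a function to the constant function equal to its mean. Then $T_s(1-\Pi_s) = M_0 + U_s$, where $U_s := T_s(1 - M_0 - \Pi_s)$. We claim that $\|U_s\| \leq N^{-1/2}$. Indeed, a function $f$ in the range of the orthogonal projection $1 - M_0 - \Pi_s$ has mean zero conditionally on $\Phi_s(g)$. Given $\delta(z)$, the entries $z_1,\ldots,z_N$ are independent and uniform on a fiber of $\Phi_s$, and $T_s f$ has mean zero. Bounding its conditional variance by the second moments of the summands gives $\|T_s f\|^2 \leq \|f\|^2/N$.

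Now expand $(M_0+U_s)^{\otimes J}$ according to the set $S \subseteq J$ of coordinates where $U_s$ is chosen. For fixed $(s,\xi_I,y_I)$, the term $S = \emptyset$ contributes $\alpha_I\beta_I$. By spreadness, $\|\alpha_{I \cup S}(\xi_I,\cdot)\|^2 \leq \kappa^{|S|}\alpha_I^2$, and likewise for $\beta$. So the term of $S$ has absolute value at most $(\kappa/\sqrt{N})^{|S|}\alpha_I\beta_I$. Since $\kappa/\sqrt{N} \leq L^{-2}$, the nonempty sets together contribute at most $((1+L^{-2})^L - 1)\alpha_I\beta_I \leq (2/L)\alpha_I\beta_I$ in absolute value. Taking expectations proves the lemma.
\end{proof}

Next we split an arbitrary function into a spread part, a small part, and parts supported on rare events.

\begin{Lem}\label{lem:split}
Let $I \subsetneq [L]$, and let $\alpha$ have values in $[0,1]$. Then $\alpha$ is a sum of nonnegative functions
\[
\alpha = \alpha^{\circ} + \alpha^* + \sum_S \alpha^S,
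\]
where $S$ ranges over the nonempty sets disjoint from $I$ with $I \cup S \neq [L]$, such that:
\begin{itemize}
\item[{\rm (1)}] $\alpha^\circ$ is $I$-spread, and $\alpha^*_I \leq H^{-1/2}$.
\item[{\rm (2)}] $\alpha^S$ vanishes outside an event that is determined by $\xi_{I \cup S}$ and has probability at most $L\kappa^{-|S|}$ conditionally on any value of $\xi_I$.
\end{itemize}
The same holds for $\beta$, with $(s,y_I)$ and $(s,y_{I \cup S})$ in place of $\xi_I$ and $\xi_{I \cup S}$.
\end{Lem}
\begin{proof}
Treat each value of $\xi_I$ separately, starting with the remainder $r := \alpha$. If $r_I \leq H^{-1/2}$, assign $r$ to $\alpha^*$ and stop. If $r$ satisfies the spreadness inequalities at $\xi_I$, assign it to $\alpha^\circ$ and stop. Otherwise there are a set $S$ and a value $\xi_S$ with $r_{I \cup S}(\xi_I,\xi_S) > \kappa^{|S|} r_I(\xi_I)$. Move the part of $r$ on this value of $\xi_S$ to $\alpha^S$, and repeat. The support of $r$ shrinks, so the process ends.

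Suppose that the value chosen in a step has conditional probability $\nu$. Then $\nu\kappa^{|S|} < 1$, and the step multiplies $r_I$ by at most $1 - \nu\kappa^{|S|} \leq \exp(-\nu\kappa^{|S|})$. Before the last step we still have $r_I > H^{-1/2}$. Hence the sum of $\nu\kappa^{|S|}$ over all steps is at most $1 + \ln H^{1/2} \leq L$. This gives (2). The proof for $\beta$ is identical.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:junta}]
We grow a tree of triples with root $(\emptyset,\alpha,\beta)$. A triple $(I,\alpha,\beta)$ with $|I| \geq d$ is {\em deep} and has no children. If $|I| < d$, apply Lemma~\ref{lem:split} to both functions and write
\[
\alpha\beta = \alpha^\circ\beta^\circ + (\alpha^*\beta + \alpha^\circ\beta^*) + \sum_S \alpha^S \beta + \sum_S \alpha^\circ \beta^S.
\]
The children are $(I \cup S,\alpha^S,\beta)$ and $(I \cup S,\alpha^\circ,\beta^S)$. The tree does not depend on $Z$.

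At most $(3L)^m$ triples have $|I| = m$. Indeed, list the elements of $I$ in the order in which they were added. Each element either continues the current set $S$, or starts a new set for $\alpha$, or starts a new set for $\beta$. In particular, at most $(3L)^d \leq H^{\gamma/2}$ triples are not deep.

For each triple that is not deep, apply Lemma~\ref{lem:spread} to $\alpha^\circ\beta^\circ$, and let $G$ be the sum of the resulting functions $w$. Since $\xi$ and $(s,y)$ are each uniform under $\mu_Z$, the term $\alpha^*\beta + \alpha^\circ\beta^*$ has expectation at most $2H^{-1/2}$. So these triples cause a total error of at most $(2/L)G(Z) + (L+2)H^{(\gamma-1)/2}$.

The product belonging to a deep triple vanishes outside the intersection of the events of Lemma~\ref{lem:split}~(2) along its path from the root. Consider a step from $I$ to $I \cup S$ on this path. The earlier events are determined by $(s,\xi_I,y_I)$. By (P), the new event has $\mu_Z$-probability at most $L\kappa^{-|S|}$ conditionally on these data. Hence a deep triple with $|I| = m$ has expectation at most $(L/\kappa)^m$. By (\ref{eqn:param}), all deep triples together contribute at most
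\[
\sum_{m \geq d} (3L^2/\kappa)^m \leq 2 (3L)^{-2d/\gamma} \leq 2H^{-1/2}. \qedhere
\]
\end{proof}

\section{An LP-formulation and its implications}\label{sec:LP}
Let $\KK$ be finite. For each edge $e$, each end $v$ of $e$, and each nonzero subspace $X$ of $\KK^k$, introduce a real variable $\rho_{v,e}(X)$, and put $\rho_{v,e}(\{0\}) := 0$. Consider the constraints
\begin{align}
\sum_{e \ni v} \rho_{v,e}(X) &\geq \dim X && (v \in V,\ X \neq \{0\}), \label{eqn:L1}\\
\rho_{i,e}(X) + \rho_{j,e}(Y) &\leq u_e && (e = ij \in E,\ A_e(X,Y) = 0). \label{eqn:L2}
\end{align}

\begin{Thm}\label{thm:LP}
Over a finite field, $\ncNewton A$ is the projection to $u$ of the solution set of {\rm (\ref{eqn:degree})}, {\rm (\ref{eqn:L1})}, and {\rm (\ref{eqn:L2})}.
\end{Thm}
\begin{proof}
Let $(u,\rho)$ be a solution. Taking one subspace in (\ref{eqn:L2}) to be zero gives $\rho_{v,e}(\KK^k) \leq u_e$. Equality holds by (\ref{eqn:degree}) and (\ref{eqn:L1}), so the following sums are finite. The total weight of a $c$-potential is at most
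\[
\sum_{e \in E} \sum_{v \in e} \sum_{\tau} \bigl( \rho_{v,e}(X_v^\tau) - u_e [\tau \leq 0] \bigr).
\]
For $e = ij$, pair the index $\tau$ at $i$ with the index $1 - c_e - \tau$ at $j$. By (\ref{eqn:potential}) and (\ref{eqn:L2}), the term of $e$ is at most
\[
u_e \sum_\tau \bigl( [\tau \geq 1] - [\tau \geq 1 - c_e] \bigr) = -c_e u_e.
\]
Thus $c^\top u$ is at most the value of every $c$-potential. By Lemma~\ref{lem:potential} and Theorem~\ref{thm:HI}~(1), we have $u \in \ncNewton A$.

Conversely, let $u$ be a vertex of $\ncNewton A$, and suppose that no suitable $\rho$ exists. Farkas' lemma gives nonnegative rational multipliers $\lambda_v(X)$ for (\ref{eqn:L1}) and $\nu_e(X,Y)$ for (\ref{eqn:L2}) with two properties. First, for $e = ij$, the two marginals of $\nu_e$ agree with $\lambda_i$ and $\lambda_j$ on nonzero subspaces. Second, writing $|\nu_e|$ for the total mass,
\begin{equation}\label{eqn:Farkas}
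\sum_{v,X} \lambda_v(X) \dim X > \sum_e |\nu_e| u_e.
\end{equation}
Keeping all $|\nu_e|$ and the left-hand side fixed, choose such multipliers maximizing $\sum_{v,X} \lambda_v(X)(\dim X)^2$. This is a bounded rational LP, since every node is incident to an edge.

We claim that each $\lambda_v$ is supported on a chain. For pairs $z = (X,Y)$ and $z' = (X',Y')$ on which $A_e$ vanishes, $A_e$ also vanishes on $z \wedge z' := (X \cap X', Y+Y')$ and $z \vee z' := (X+X', Y \cap Y')$. For small $\epsilon > 0$, add to each $\nu_e$ the signed measure
\[
\epsilon \sum_{z,z'} \nu_e(z)\nu_e(z') \, ({\bf 1}_{z \wedge z'} + {\bf 1}_{z \vee z'} - {\bf 1}_z - {\bf 1}_{z'}).
\]
This preserves nonnegativity and total mass. The marginal at an end $v$ of $e$ changes by
\[
\epsilon \sum_{X,X' \neq \{0\}} \lambda_v(X)\lambda_v(X') \, ({\bf 1}_{X \cap X'} + {\bf 1}_{X+X'} - {\bf 1}_X - {\bf 1}_{X'}),
\]
since the terms with $X$ or $X'$ zero vanish. This change is independent of $e$, so it defines a new $\lambda_v$. The sum of dimensions is preserved. The sum of their squares strictly increases if the support of some $\lambda_v$ contains two incomparable subspaces. This proves the claim.

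Scale the multipliers to integers. At each node $v$, list the chain in decreasing order as $X_v^1,X_v^2,\ldots$, repeating each $X$ exactly $\lambda_v(X)$ times and continuing with $\{0\}$. Put $X_v^\tau := \KK^k$ for $\tau \leq 0$, and $c_e := -|\nu_e|$.

We check (\ref{eqn:potential}). Suppose that $\sigma + \tau > |\nu_e|$ and that $X_i^\sigma, X_j^\tau$ are nonzero. Then $\sigma,\tau \leq |\nu_e|$, and hence $\sigma,\tau \geq 1$. The pairs $(X,Y)$ with $X \supseteq X_i^\sigma$ have $\nu_e$-mass at least $\sigma$, and those with $Y \supseteq X_j^\tau$ have mass at least $\tau$. Some pair in the support has both properties, so $A_e(X_i^\sigma,X_j^\tau) = 0$.

We have obtained a $c$-potential whose value is less than $c^\top u$ by (\ref{eqn:Farkas}). This contradicts Lemma~\ref{lem:potential}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
(1). There are at most $q^{k^2}$ subspaces of $\KK^k$. For $k=2$, a nonzero block vanishes on only $O(q)$ pairs of subspaces. Now count the constraints in Theorem~\ref{thm:LP}.

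(2). By Theorem~\ref{thm:HI}~(1) and (2), $\ncNewton A$ is the convex hull of the polytopes $\ncNewton A_{(p)}$, where a block that vanishes modulo $p$ gives a zero coordinate. The number and the size of the primes are polynomial in $2kn\log D$. The convex hull of polytopes $P_1,P_2,\ldots$ has extension complexity at most $\sum_i (\xc(P_i)+1)$ by Balas' theorem~\cite{Balas}. Apply (1).
\end{proof}

\section{The polytope of $A$-consistent $2$-matchings}\label{sec:2x2}
In this section $k=2$, and a {\em line} is a one-dimensional subspace of $\KK^2$. The rank of an edge means the rank of its block. A rank-$1$ edge has a {\em kernel} line at each end. A rank-$2$ edge $e$ defines a bijection between the lines at its two ends by $A_e(X,Y) = 0$, which we call {\em transport} along $e$.

\subsection{Inequality description}
A {\em labeling} $\varphi$ assigns to each node $v$ either a line $\varphi_v$ or the symbol $*$, meaning unlabeled. Let $|\varphi|$ be the number of labeled nodes. For a rank-$2$ edge $e$, let $a_e(\varphi) := 1$ if both ends are labeled and the labels correspond under transport, and let $a_e(\varphi) := 0$ otherwise. For a rank-$1$ edge, let $a_e(\varphi)$ be the number of its ends that are labeled by the kernel.

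\begin{Thm}\label{thm:description}
For a $2 \times 2$-partitioned matrix $A$ over any field, $\ncNewton A$ is described by {\rm (\ref{eqn:degree})} and
\begin{equation}\label{eqn:labeling}
\sum_{e \in E} a_e(\varphi) u_e \leq |\varphi| \quad \mbox{for all labelings } \varphi.
\end{equation}
\end{Thm}
\begin{proof}
For $e = ij$, let $m_e(\varphi)$ be the maximum of $[X = \varphi_i] + [Y = \varphi_j]$ over lines with $A_e(X,Y) \neq 0$. For either rank, $m_e(\varphi)$ is the number of labeled ends minus $a_e(\varphi)$. So, under (\ref{eqn:degree}), inequality (\ref{eqn:labeling}) is equivalent to $\sum_e m_e(\varphi)u_e \geq |\varphi|$. Giving level $1$ to the labels and level $0$ to all other lines defines a $(-m(\varphi))$-potential of value $-|\varphi|$. Hence the inequality is valid.

Conversely, let $u$ satisfy the system, and take any $c$-potential. At node $v$, the level of a line $X$ is $b_v + g_v[X = Z_v]$ for some line $Z_v$ and integers $b_v$ and $g_v \geq 0$. For $\tau \geq 1$, let $\varphi^\tau$ label exactly the nodes with $g_v \geq \tau$, by $Z_v$. Then
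\[
\sum_{\tau \geq 1} m_e(\varphi^\tau) = \max_{A_e(X,Y) \neq 0} \bigl( g_i[X = Z_i] + g_j[Y = Z_j] \bigr) \leq -c_e - b_i - b_j.
\]
To see the equality for rank $2$, note that both sides are $\max(g_i,g_j)$ if $A_e(Z_i,Z_j) = 0$, and $g_i+g_j$ otherwise. For rank $1$, both are the sum of $g_v$ over the ends $v$ at which $Z_v$ is not the kernel. Consequently,
\[
c^\top u \leq -2\sum_v b_v - \sum_{\tau \geq 1} |\varphi^\tau| = -\sum_v (2b_v + g_v),
\]
which is the value of the potential. Lemma~\ref{lem:potential} gives $u \in \ncNewton A$.
\end{proof}

\subsection{Reduction to segments}
To prove Theorem~\ref{thm:2x2}, we factor the slack $|\varphi| - \sum_e a_e(\varphi)u_e$ at the vertices $u$. A vertex is integral, so it is a union of disjoint cycles covering $V$, where an edge with $u_e = 2$ is a cycle of length two. Orient these cycles.

A cycle without rank-$1$ edges contributes the number of its oriented edges $vw$ with $v$ labeled and $a_{vw}(\varphi) = 0$. These contributions have total nonnegative rank at most $2|E|$.

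Deleting the rank-$1$ edges cuts the other cycles into {\em segments} $v_1,\ldots,v_r$, where $1 \leq r \leq 2n$. Let $y_0$ be the kernel at $v_1$ of the edge before the segment, and let $y_{r+1}$ be the kernel at $v_r$ of the edge after it. Put $y_t := \varphi_{v_t}$ for $t \in [r]$. Let $\tau_t$ be the transport from $v_t$ to $v_{t+1}$, with $\tau_0$ and $\tau_r$ the identity.

For $0 \leq t \leq r$, exactly one of the following holds: $y_t = *$; or $y_t \neq *$ and $y_{t+1} = \tau_t y_t$; or $y_t \neq *$ and $y_{t+1} \neq \tau_t y_t$. Let $K_t$ and $D_t$ be the indicators of the second and third cases. The contribution of the segment to the slack is
\[
S := \sum_{t=1}^r [y_t \neq *] - \sum_{t=0}^r K_t = \sum_{t=0}^r D_t - 1.
\]

Let $z_t$ be the line obtained by transporting $y_0$ forward to position $t$, and let $z'_t$ be obtained by transporting $y_{r+1}$ backward. Then $z_t \neq z'_t$. Otherwise, labeling each $v_t$ by $z_t$ and leaving all other nodes unlabeled would give total slack $-1$.

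Fix $r$ and the two oriented rank-$1$ edges; there are $n^{O(1)}$ choices. Regard $S$ as a matrix whose rows are the segments with these data that occur in vertices, and whose columns are the labelings. By Theorem~\ref{thm:Y}, it suffices to bound the nonnegative rank of $S$.

\subsection{Proof of Theorem~\ref{thm:2x2}}
The symbol $p$ denotes the characteristic of $\KK = GF(q)$. We use nonuniform Boolean circuits of fan-in two. Addition, multiplication, and fixed $GF(p)$-linear maps on $\KK$ have depth $O(\log (2\log q))$. Let $\iota(p)$ be the depth of inversion modulo $p$, and put
\[
\Lambda := \iota(p) + \log^2(2n\log q).
\]
The {\em code} of a line is the binary representation of its spanning vector $(1,z)$ or $(0,1)$, padded to length $2^m$, where $m = O(\log(2\log q))$.

\begin{Lem}\label{lem:depth}
Each transport is computed on codes in depth $O(\Lambda)$. Moreover, $\iota(p) = o(\log p)$.
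\end{Lem}
\begin{proof}
A transport needs a constant number of field operations, including one inversion. If $q = p^f$ and $z \neq 0$, then $z^{-1} = z'(zz')^{-1}$, where $z' := z^p z^{p^2} \cdots z^{p^{f-1}}$ and $zz' \in GF(p)$. Each factor of $z'$ is $GF(p)$-linear in $z$. This gives the first assertion.

The second uses smooth numbers, as in~\cite{AK}. Fix $\epsilon > 0$, and let $p$ be large. By Dickman's theorem, a fraction $\Omega_\epsilon(1)$ of the integers in $[p-1]$ have no prime factor above $p^\epsilon$. By a union bound, there are $O_\epsilon(\log p)$ multipliers $w$ such that, for every $z \neq 0$, one of the residues $y = wz \bmod p$ has this property.

For each $w$, test in parallel which powers below $p$ of the primes up to $p^\epsilon$ divide $y$. There are at most $p^\epsilon \log p$ tests, and at most $\log p$ of them succeed. By counting, the successful ones can be selected in depth $O(\epsilon \log p + \log\log p)$. Check that their underlying primes multiply to $y$. If so, $z^{-1}$ is $w$ times the product of the stored inverses of these primes. The total depth is $O(\epsilon\log p) + O_\epsilon((\log\log p)^2)$.
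\end{proof}

Write $F \preceq G$ if $G-F$ is nonnegative and has nonnegative rank $2^{O(\Lambda)}$. We will add $n^{O(1)}$ such relations, and multiply them a bounded number of times by matrices $\succeq 0$. Both operations preserve the form of the bound. Our goal is $S \succeq 0$.

Put $\eta := 1/(8n+8)$. Let $\FF$ be the smallest field of characteristic two with $|\FF| \geq m/\eta + 1$. For a line $z$, let $P_z$ be the multilinear polynomial in $m$ variables whose values on $\{0,1\}^m$ are the code of $z$. For $y_t \neq *$, define
\[
\alpha_t := \Pr_{w \in \FF^m} \bigl( P_{z_t}(w) \neq P_{y_t}(w) \bigr), \qquad
\alpha'_t := \Pr_{w \in \FF^m} \bigl( P_{z'_t}(w) \neq P_{y_t}(w) \bigr).
\]
For $y_t = *$, put $\alpha_t := 1$ and $\alpha'_t := 0$. After the rows are split according to $v_t$, the label $y_t$ depends only on the column. Splitting further by $w$ and the two values shows that $0 \preceq \alpha_t,\alpha'_t \preceq 1$. Similarly, $0 \preceq K_t, D_t \preceq 1$.

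We say that a matrix $F$ {\em certifies} $z_t \neq y_t$ if it is a sum of $2^{O(\Lambda)}$ nonnegative rank-one matrices with the following property. On the support of each, $v_t$ is constant (for $t \in [r]$), $y_t \neq *$, and the codes of $z_t$ and $y_t$ differ at one fixed position. Multiplication by a matrix $\succeq 0$ preserves this property.

\begin{Lem}\label{lem:certify}
The following statements hold, and remain true with $z',\alpha'$ in place of $z,\alpha$.
\begin{itemize}
\item[{\rm (1)}] $[y_t \neq *]\,\alpha_t$ certifies $z_t \neq y_t$.
\item[{\rm (2)}] If $F$ certifies one of $z_t \neq y_t$ and $z_{t+1} \neq y_{t+1}$, then $K_t F$ certifies both.
\item[{\rm (3)}] If $F$ certifies $z_t \neq y_t$, then $(1-\eta)F \preceq \alpha_t F$.
\end{itemize}
\end{Lem}
\begin{proof}
Suppose that a Boolean function of depth $O(\Lambda)$ takes one value on all row codes of a rectangle and the other value on all its column codes. By the Karchmer--Wigderson protocol~\cite{KW}, the rectangle splits into $2^{O(\Lambda)}$ rectangles, each with a fixed position where the codes differ. For (1), apply this to a bit of $P_z(w)$, which is a parity of code bits. For (2), split the rows by the edge at step $t$, and apply it to a bit of $\tau_t$ or $\tau_t^{-1}$, using Lemma~\ref{lem:depth}.

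(3). Consider one rank-one term of $F$, with differing position $w_0 \in \{0,1\}^m$. A uniform point of $\FF^m$ is $w_0 + \zeta w$, with $w \in \FF^m$ and $\zeta \in \FF \setminus \{0\}$ uniform. For each $w$, split the rows and columns according to the univariate polynomials $P_{z_t}(w_0 + \zeta w)$ and $P_{y_t}(w_0 + \zeta w)$. These polynomials have degree at most $m$ and differ at $\zeta = 0$. So, on each resulting rectangle, the probability over $\zeta$ that they agree is a constant at most $\eta$. There are $|\FF|^{O(m)} = 2^{O(\Lambda)}$ rectangles. Hence $(\eta - (1-\alpha_t))F \succeq 0$.
\end{proof}

We now pass certificates along the segment, losing a factor $1-\eta$ at each step. This is in the spirit of Hrube\v{s}' gate-by-gate argument~\cite{Hrubes20}. We claim that
\[
(1-\eta)\alpha_{t+1} \preceq \alpha_t + D_t, \qquad (1-\eta)\alpha'_t \preceq \alpha'_{t+1} + D_t.
\]
It suffices to check these after multiplication by each of $[y_t = *]$, $D_t$, and $K_t$. The first two cases are immediate. In the third, Lemma~\ref{lem:certify} gives $(1-\eta)K_t\alpha_{t+1} \preceq K_t\alpha_{t+1}\alpha_t \preceq K_t\alpha_t$, and similarly for $\alpha'$. Since $\alpha_0 = \alpha'_{r+1} = 0$, telescoping over the steps before $t$ and over the remaining steps yields
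\[
S + 1 \succeq (1-\eta)^{r+1}(\alpha_t + \alpha'_t).
\]
The matrix $W_t := \alpha_t\alpha'_t$ certifies both $z_t \neq y_t$ and $z'_t \neq y_t$. Hence
\[
W_t(S+1) \succeq 2(1-\eta)^{r+2}W_t \succeq (3/2)W_t.
\]
Let $W$ be the average of $W_0,\ldots,W_r$. Then $0 \preceq W \preceq 1$, and
\begin{equation}\label{eqn:first}
W(S - 1/2) \succeq 0.
\end{equation}

Next, let $\chi_t$ indicate that $y_t \neq *$ and that the code of $y_t$ agrees with that of $z_t$ at the first position where the codes of $z_t$ and $z'_t$ differ. Put $\psi_t := (1-\alpha_t)\chi_t$. Then $0 \preceq \psi_t \preceq 1$, $\psi_0 = 1$, and $\psi_{r+1} = 0$. With $F_t := K_t\psi_t(1-\psi_{t+1})$, we have
\[
1 = \sum_{t=0}^r (\psi_t - \psi_{t+1}) \preceq \sum_{t=0}^r \psi_t(1-\psi_{t+1}) \preceq \sum_{t=0}^r (D_t + F_t).
\]
The matrix $F_t$ certifies $z'_t \neq y_t$, through its factor $\chi_t$. It also certifies $z_{t+1} \neq y_{t+1}$, through $K_t$ and the factor
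\[
1-\psi_{t+1} = \alpha_{t+1} + (1-\alpha_{t+1})(1-\chi_{t+1}).
\]
Hence it certifies $z_t \neq y_t$. Three applications of Lemma~\ref{lem:certify}~(3) give
\[
(1-\eta)^2 F_t \preceq F_t W_t \preceq (1-\alpha_t)W_t \preceq \eta W_t.
\]
Thus $F_t \preceq 2\eta W_t$. Since $2\eta(r+1) \leq 1/2$, we obtain
\begin{equation}\label{eqn:second}
S + W/2 \succeq 0.
\end{equation}
Finally, (\ref{eqn:first}) and (\ref{eqn:second}) combine to remove the error term:
\[
S = (1-W)(S + W/2) + W(S - 1/2) + W^2/2 \succeq 0.
\]
By Lemma~\ref{lem:depth}, $2^{O(\Lambda)}$ is the bound stated in Theorem~\ref{thm:2x2}. \qed

\medskip
We do not know whether the bound for $k=2$ can be made polynomial in $n\log q$. The exact exponent of $q$ for $k \geq 3$ also remains open, as does the extension of Theorem~\ref{thm:main} to semidefinite formulations.

\section*{Appendix: Proof of Lemma~\ref{lem:potential}}
We use the following result of~\cite{Hirai19}, combined with the formula of~\cite{FR}; see \cite[Section 2.1]{HI}. Suppose that $P,Q \in GL_{kn}(\KK(t))$ and that all entries of $PA[c]Q$ have degree at most $0$. Then $\deg\Det A[c] \leq -\deg\det P - \deg\det Q$. Write the constant term of $PA[c]Q$, in its expansion in $t^{-1}$, as $\sum_e B_e x_e$. If the inequality is strict, then there are subspaces $X,Y$ of $\KK^{kn}$ with $\dim X + \dim Y > kn$ and $B_e(X,Y) = 0$ for all $e$.

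A $c$-potential exists, since all levels can be taken very negative. Given one, choose an adapted basis at each node. Let $P$ and $Q$ be the block diagonal matrices whose rows and columns, respectively, are these basis vectors, each multiplied by $t$ to the power of its level. Then $PA[c]Q$ has degree at most $0$, and $-\deg\det P - \deg\det Q$ is the value of the potential. Hence this value is at least $\deg\Det A[c]$.

Suppose that it is strictly larger, and take $X,Y$ as above. Since values are integers, it suffices to find a potential of smaller value. In the adapted bases, $B_e$ retains exactly those entries of $A_e$ whose two levels sum to $-c_e$.

Each $B_e$ occupies a single block. So we may enlarge $X$ and $Y$ to the direct sums of their projections to the blocks. Within each block, replace each subspace by the span of the top components of its vectors. Here the top component is the part in the highest level at which the vector has a nonzero coordinate. This preserves dimensions. It also preserves $B_e(X,Y) = 0$. Indeed, let $x,y$ have top components in levels $\sigma,\tau$. The value of $B_e$ on these components is zero by definition if $\sigma+\tau \neq -c_e$, and equals $x^\top B_e y = 0$ otherwise.

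After a change of basis within each level of each node, $X$ and $Y$ are spanned by basis vectors. Raise the levels of the basis vectors in $X$ by one, and lower the levels of the column basis vectors outside $Y$ by one. A sum of two levels increases only for a pair in $X \times Y$. For such a pair, the entry of $A_e$ vanishes whenever the old sum was at least $-c_e$. So the result is again a $c$-potential, and its value is smaller by $\dim X + \dim Y - kn \geq 1$. \qed

\end{document}
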